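\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,times}
\newtheorem{theos}{Theorem}
\newtheorem{lems}{Lemma}
\newtheorem{cors}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\begin{center}
{\bf\LARGE Lifting natural gradient descent:\\[4pt]
$C^{1,\alpha}$ isometric embeddings in linear dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that for every $\alpha<1$, every compact Riemannian manifold of dimension $p$ has an isometric embedding of class $C^{1,\alpha}$ in $\R^N$ with $N\le 16p/(1-\alpha)$. For $\alpha>1/2$, earlier constructions need $N$ of order at least $p^2$. The question comes from online learning. Natural gradient descent for a Hessian metric is a mirror descent, but most metrics are not Hessian, and one can ask how many extra variables restore the equivalence. Our proof concentrates the metric on thin slabs, at most $p$ of which meet at any point, and lets the slabs share coordinates. The theorem implies that (1) a natural gradient step of size $\eta$, for any smooth metric, is reproduced up to $O(\eta^{1+\alpha})$ by mirror descent in $O(p/(1-\alpha))$ variables; (2) this is the whole range in which linearly many variables suffice, since accuracy $O(\eta^2)$ generically requires order $p^2$ of them; and (3) in any regular parametric model, projected gradient descent in $11p$ variables attains the Cram\'er-Rao bound whenever it is consistent.
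\end{abstract}

\section{Introduction}

An online learner sees differentiable losses $f_1,f_2,\dots$ on a parameter set $\M\subset\R^p$ and updates its parameter $x_t$ after each one. When $\M$ carries a non-Euclidean geometry, there are two standard ways to make the update respect it. The first uses a $p\times p$ matrix at each step. The second uses only gradients. This paper studies the cost of replacing the first by the second.

\subsection{Natural gradient descent and mirror descent}

For a Riemannian metric $\cH$ on $\M$, Amari's \emph{natural gradient} step \cite{Amari} is
\begin{equation}\label{ngd}
x_{t+1}=x_t-\eta_t\,\cH(x_t)^{-1}\nabla f_t(x_t).
\end{equation}
If $\cH$ is the Fisher information, $f_t$ is the log loss and $\eta_t=1/t$, this gives an efficient estimator. For a potential $G$ with positive definite Hessian on an open convex set $\Theta$, the \emph{mirror} step \cite{NY} is determined by
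\begin{equation}\label{md}
\nabla G(\theta_{t+1})=\nabla G(\theta_t)-\eta_t\nabla f_t(\theta_t).
\end{equation}
Raskutti and Mukherjee \cite{RM} showed that \eqref{md} is \eqref{ngd} in the co-ordinates $x=\nabla G(\theta)$, with $\cH$ the Hessian of the conjugate of $G$. Hence in an exponential family the natural gradient can be followed by a first-order method, and that method is efficient. They also asked how this geometry relates to projected gradient descent.

Their equivalence covers only Hessian metrics. Amari and Armstrong \cite{AA}, and independently Bryant, showed that for $p\ge3$ a generic metric is not Hessian in any smooth co-ordinates. Gunasekar, Woodworth and Srebro \cite{GWS} extended mirror descent to general metrics, but their step requires solving a differential equation that involves the metric tensor.

\subsection{Lifts and isometric embeddings}

Another way forward is to add variables. Suppose $F:\M\to\R^N$ is an \emph{isometric embedding}, so that $DF^TDF=\cH$. Then natural gradient flow on $\M$ becomes Euclidean gradient flow on $F(\M)$. Nash's theorem was used in this way by Li, Wang, Lee and Arora \cite{LWLA}. If $F\in C^{1,\alpha}$, discrete steps of size $\eta$ agree up to $O(\eta^{1+\alpha})$. With $\eta_t=1/t$ these errors accumulate to $O(t^{-\alpha})$, which is below the statistical error exactly when $\alpha>1/2$. So we want $\alpha>1/2$, with $N$ much smaller than the size $p^2$ of the metric tensor.

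\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Result & Regularity & Dimension $N$\\ \hline
Nash \cite{Nash54}, Kuiper \cite{Kuiper} & $C^1$ & $2p$\\ \hline
Cao and Sz\'ekelyhidi \cite{CS} & $\alpha<1/(p+2)$ & $2p$\\ \hline
K\"all\'en \cite{Kallen} & every $\alpha<1$ & order $p^3$\\ \hline
Cao et al.\ \cite{CHIL} (Monge--Amp\`ere system, on a domain) & every $\alpha<1$ & $p(p+1)/2+1$\\ \hline
Nash \cite{Nash56}, G\"unther \cite{Gunther} & $C^\infty$ & order $p^2$\\ \hline
Theorem \ref{main} & every $\alpha<1$ & $16p/(1-\alpha)$\\ \hline
\end{tabular}
\caption{Regularity and dimension of isometric embeddings of compact manifolds}
\end{center}
\end{table}

The trade-off between $\alpha$ and $N$ is a classical problem in geometry, and Table 1 lists representative results. The Monge--Amp\`ere system is the small-slope form of the problem, and Inauen and Lewicka \cite{IL} transfer flexibility results for it to isometric immersions. For small codimension see \cite{CDS,CHI,Inauen,LL}, where the exponents decay with $p$. The exponent $1/2$ has a special role: above it, isometric maps respect the Levi-Civita connection \cite{DI}, and it is often proposed as the limit of Nash--Kuiper flexibility \cite{Gromov}. To our knowledge, every earlier construction with $\alpha>1/2$ needs $N$ of order at least $p^2$.

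\subsection{Our contribution}

We prove that linear dimension suffices for each $\alpha<1$, and that the embedding can be taken close to any given short map. The metric need only be of class $C^{2\alpha}$. At $\alpha=1$ quadratic dimension is necessary, even if the Euclidean target is replaced by an arbitrary mirror geometry.

A metric is a sum of $p(p+1)/2$ rank-one terms, and earlier constructions of high regularity reserve separate normal directions for almost all of them. We show that, after a small change of co-ordinates and up to a second-order error, each term can be confined to thin parallel slabs. At most $p$ slabs meet at a point, and a colouring argument then realises all the terms with $2p$ normal directions.

The other ingredients are borrowed. The spirals are Nash's \cite{Nash54}. Oscillating errors are removed by integration by parts, as in \cite{CHI}, and the normal directions are used in rotation, as in Lewicka's work \cite{Lewicka}. The concentration step is suggested by the Mikado flows of Daneri and Sz\'ekelyhidi \cite{DS}, which live on disjoint tubes. Slabs cannot be made disjoint, and the colouring that deals with this is in the spirit of the covers used for superposition theorems \cite{Ostrand}.

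\section{Equivalence through isometric embeddings}

In this section we construct the embedding. We work on the torus $\T=\R^d/\Z^d$ and reduce the general case to it. We write $u^*e=Du^TDu$ for the metric induced by a map $u$, and $\Phi^*T=D\Phi^T(T\circ\Phi)D\Phi$ for the pullback of a matrix field $T$. We use the scaled norms
\[
\|f\|_{j,\mu}=\max_{0\le i\le j}\mu^{-i}\|D^if\|_\infty .
\]
They decrease in $\mu$, and $\|f\|_{2,\mu}\le K^2\|f\|_{2,K\mu}$ for $K\ge1$. The product rule gives $\|fh\|_{j,\mu}\le C\|f\|_{j,\mu}\|h\|_{j,\mu}$. The chain rule gives $\|f\circ\Psi\|_{j,\mu}\le C\|f\|_{j,\mu}$ when $\|D\Psi\|_{j-1,\mu}$ is bounded. By interpolation, to bound $\|f\|_{2,\mu}$ it is enough to treat $i=0$ and $i=2$. We write $f_{[\mu]}$ for the convolution of $f$ with a fixed smooth, even, compactly supported probability density, rescaled to width $1/\mu$.

\subsection{Slabs and colours}

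Let $\xi_1,\dots,\xi_n\in\Z^d$, with $n=d(d+1)/2$, be the vectors $e_i$ and $e_i+e_j$, $i<j$. The matrices $\xi_k\xi_k^T$ are a basis of the symmetric matrices, so $S=\sum_kL_k(S)\xi_k\xi_k^T$ for linear functionals $L_k$. Put $S_0=\sum_k\xi_k\xi_k^T$, so that $L_k(S_0)=1$. Fix $c_0>0$ such that $|S|\le c_0$ implies $|L_k(S)|\le1/4$ for all $k$.

The first lemma distributes $n$ families of slabs among only $d$ colours.

\begin{lems}\label{colour}
There are smooth $1$-periodic functions $\chi_k:\R\to\R$ with $\int_0^1\chi_k^2=1$, and smooth functions $\psi_{kc}:\T\to\R$, for $1\le k\le n$ and $1\le c\le d$, such that:
\begin{enumerate}
\item[(i)] $\sum_{c}\psi_{kc}(y)^2=\chi_k(\xi_k\cdot y)^2$ for each $k$;
\item[(ii)] for each $c$, the supports of $\psi_{1c},\dots,\psi_{nc}$ are pairwise disjoint.
\end{enumerate}
\end{lems}

\begin{proof}
For any set $I$ of $d+1$ indices, the image of $\T$ under $y\mapsto(\xi_k\cdot y)_{k\in I}$ has measure zero in $(\R/\Z)^{d+1}$. So there are $s_1,\dots,s_n\in\R/\Z$ such that no point of $\T$ satisfies $d+1$ of the equations $\xi_k\cdot y=s_k$. Let $P_k(\tau)$ be the set where $\xi_k\cdot y$ is within distance $\tau$ of $s_k$. By compactness, for some $\tau\in(0,1/4)$ no point lies in $d+1$ of the sets $P_k(2\tau)$.

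Choose $\chi_k$ supported within distance $\tau$ of $s_k$, with $\int_0^1\chi_k^2=1$. Choose smooth $t_k:\T\to[0,1]$ equal to $1$ on $P_k(\tau)$ and to $0$ outside $P_k(2\tau)$. Then $\sum_kt_k\le d$. Fix $\ell\in(1,1+1/d)$ and put $z_k=\ell\sum_{j<k}t_j$. For each $y$ the intervals
\[
I_k(y)=\big(z_k(y),\,z_k(y)+\ell\,t_k(y)\big),\qquad 1\le k\le n,
\]
are pairwise disjoint subsets of $(0,d+1)$. Since $\ell>1$, there is a smooth $\phi$ with compact support in $(0,\ell)$ such that $\sum_{c\in\Z}\phi(c-z)^2=1$ for all $z\in\R$. For $c\in\Z$ define
\[
\psi_{kc}(y)=\chi_k(\xi_k\cdot y)\,\phi\big(c-z_k(y)\big).
\]
If $y$ is in the support of $\psi_{kc}$, then $t_k(y)=1$ and $c\in I_k(y)$. This proves (ii). It also shows that $\psi_{kc}=0$ unless $1\le c\le d$, which proves (i).
\end{proof}

\subsection{Adding a metric with $2d$ co-ordinates}

Now we use one complex co-ordinate for each colour. The term $D\omega+D\omega^T$ below is the first-order effect of a change of co-ordinates.

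\begin{lems}\label{step}
There is a constant $C_1=C_1(d)$ with the following property. Let $\mu,\Lambda,K$ be positive integers, and put $\nu=\Lambda\mu$ and $\lambda=K\nu$. Let $S$ be a smooth symmetric matrix field on $\T$ with $L_k(S)\ge1/2$ and $\|L_k(S)\|_{2,\mu}\le2$ for all $k$. Then there are smooth maps $W:\T\to\R^{2d}$ and $\omega:\T\to\R^d$ with
\[
\|W\|_{4,\lambda}\le\frac{C_1}{\lambda},\qquad
\|\omega\|_{3,\nu}\le\frac{C_1}{\nu},\qquad
\|S+D\omega+D\omega^T-W^*e\|_{2,\nu}\le C_1(\Lambda^{-2}+K^{-2}).
\]
\end{lems}

\begin{proof}
Let $A_k=L_k(S)_{[\nu]}$, so that $A_k\ge1/2$. Since the kernel is even,
\begin{equation}\label{moll}
\|A_k-L_k(S)\|_{2,\nu}\le C\Lambda^{-2},\qquad
\|D^2A_k\|_{2,\nu}\le C\mu^2,\qquad \|A_k\|_{4,\nu}\le C.
\end{equation}
Put $b_{kc}(x)=A_k(x)^{1/2}\psi_{kc}(\nu x)$, so that $\|b_{kc}\|_{4,\nu}\le C$. Define $W=(W_1,\dots,W_d)\in\mathbb{C}^d$ by
\[
W_c(x)=\frac1{2\pi\lambda}\sum_kb_{kc}(x)\,e^{2\pi i\lambda\,\xi_k\cdot x}.
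\]
By Lemma \ref{colour}(ii), the terms of this sum have disjoint supports, so no cross terms arise in $W^*e$. The $b_{kc}$ are real, so Lemma \ref{colour}(i) gives
\begin{equation}\label{spiral}
W^*e=\sum_kA_k\,\chi_k^2\,\xi_k\xi_k^T+\frac1{(2\pi\lambda)^2}\sum_{k,c}\nabla b_{kc}\nabla b_{kc}^T .
\end{equation}
Let $\Gamma_k$ be a $1$-periodic solution of $\Gamma_k''=\chi_k^2-1$. Here and in \eqref{spiral}, $\chi_k$, $\Gamma_k$ and $\Gamma_k'$ are evaluated at $\nu\,\xi_k\cdot x$. Define
\[
\omega=\frac12\sum_k\big(\nu^{-1}A_k\Gamma_k'\,\xi_k-\nu^{-2}\Gamma_k\nabla A_k\big).
\]
The terms containing $\Gamma_k'\nabla A_k$ cancel in the symmetrised derivative, and
\[
D\omega+D\omega^T=\sum_k\Big(A_k(\chi_k^2-1)\,\xi_k\xi_k^T-\nu^{-2}\Gamma_kD^2A_k\Big).
\]
Therefore
\[
S+D\omega+D\omega^T-W^*e=\sum_k\Big((L_k(S)-A_k)\,\xi_k\xi_k^T-\nu^{-2}\Gamma_kD^2A_k\Big)-\frac1{(2\pi\lambda)^2}\sum_{k,c}\nabla b_{kc}\nabla b_{kc}^T .
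\]
In the norm $\|\cdot\|_{2,\nu}$ the first sum is at most $C\Lambda^{-2}$ by \eqref{moll}, and the last term is at most $C\nu^2/\lambda^2=CK^{-2}$. The bounds on $W$ and $\omega$ follow from their definitions and \eqref{moll}.
\end{proof}

The map $W$ oscillates at frequency $\lambda$, but the error oscillates only at the lower frequency $\nu$. Taking $K$ close to $\Lambda$, we reduce the error by nearly $\Lambda^{2}$ while raising its frequency by $\Lambda$. This is the rate needed for $\alpha$ close to $1$.

\subsection{Main result}

A smooth map $f:\M\to\R^N$ is \emph{strictly short} if $\cH-f^*e$ is positive definite. Constant maps are examples. By $C^{2\alpha}$ we mean $C^{0,2\alpha}$ if $\alpha\le1/2$, and $C^{1,2\alpha-1}$ otherwise.

\begin{theos}\label{main}
Let $0<\alpha<1$ and $J=\lfloor4\alpha/(1-\alpha)\rfloor+1$. Let $\M$ be a compact smooth manifold, possibly with boundary, that embeds smoothly in $\R^d$, and let $\cH$ be a Riemannian metric on $\M$ of class $C^{2\alpha}$. If
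\[
N\ge(2J+1)\,d,
\]
then every strictly short map $\M\to\R^N$ is a uniform limit of isometric embeddings of class $C^{1,\alpha}$.
\end{theos}

Note that $2J+1<8/(1-\alpha)$. We can take $d=p$ for a domain in $\R^p$, and $d=2p$ for any $p$-dimensional manifold by Whitney's embedding theorem. This gives $N\le8p/(1-\alpha)$ and $N\le16p/(1-\alpha)$ respectively.

The proof iterates Lemma \ref{step}, using $J$ blocks of normal directions in rotation. It starts from Nash's theorem \cite{Nash54}: a strictly short embedding of a closed smooth Riemannian $d$-manifold in $\R^N$, $N\ge d+2$, is a uniform limit of $C^1$ isometric embeddings.

\begin{proof}
\emph{Reduction to the torus.} After rescaling, $\M$ is a submanifold of $\T$. Extend the short map $f$ smoothly to $\T$, and extend $\cH-f^*e$ to a $C^{2\alpha}$ metric $g'$ on $\T$. Then $f$ is strictly short for $g=f^*e+g'$, and $g$ restricts to $\cH$. So it suffices to treat $(\T,g)$.

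\emph{Parameters.} Since $J(1-\alpha)>4\alpha$, we can fix $\beta\in(\alpha,1)$ with $4\beta\le J(1-\alpha)$. We then choose, in this order, a large integer $\Lambda$, a small $\eps\le\Lambda^{-5}$, an initial map $u_0$ with normal frames, and a large integer $\mu_0$. Constants $C$ depend only on $d,N,\alpha$ and $g$. Constants $B$ may depend on all the choices that precede $\mu_0$. Neither depends on $\mu_0$ or on the index $q$ below. Put
\[
K=\lceil\Lambda^\beta\rceil\le\Lambda,\qquad
\eps_q=\eps\Lambda^{-\alpha q},\qquad
\mu_q=\mu_0\Lambda^q,\qquad
\lambda_q=K\mu_{q+1},\qquad
\kappa_q=\eps_q\lambda_q .
\]
Thus $\kappa_q=\kappa_0\Lambda^{(1-\alpha)q}$, and $\kappa_0\to\infty$ as $\mu_0\to\infty$. We assume $\Lambda^\alpha\ge2$ and $\Lambda^{1-\alpha}\ge2$, so that geometric sums are comparable to their largest terms. For $g_q=g_{[\mu_q]}$ we have
\begin{equation}\label{gq}
\|g_q-g\|_\infty\le C\mu_q^{-2\alpha},\qquad \|D^2g_q\|_\infty\le C\mu_q^{2-2\alpha}.
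\end{equation}

\emph{The initial map.} For small $\eps$, the map $f$ is strictly short for $g-\eps^2S_0$. As $N\ge2d+1$, we can perturb it to an embedding. Apply Nash's theorem to a smooth approximation of $g-\eps^2S_0$ and smooth the result. This gives a smooth embedding $u_0$, as close to $f$ as we wish, with
\[
\|g-u_0^*e-\eps^2S_0\|_\infty\le c_0\eps^2/2 .
\]
In particular $C^{-1}I\preceq u_0^*e\preceq CI$. The normal bundle of $u_0$ is stably trivial and has rank $N-d>d$, so it is trivial. Hence there are smooth $N\times2d$ matrix fields $E_0,\dots,E_{J-1}$ whose columns together are orthonormal and satisfy $E_j^TDu_0=0$. Put $E_q=E_{q\bmod J}$. For large $\mu_0$ we have $\|Du_0\|_{3,\mu_0}\le C$ and $\|E_j\|_{4,\mu_0}\le C$.

\emph{The induction.} We construct smooth maps $u_q:\T\to\R^N$ and $\Phi_q:\T\to\T$, with $\Phi_0=\id$, such that
\begin{align}
&u_q=u_0+\sum_{i<q}w_i,\qquad w_i=\eps_iE_iW^{(i)},\qquad \|W^{(i)}\|_{4,\lambda_i}\le C_1/\lambda_i,\label{I1}\\
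&\|D\Phi_q-I\|_\infty\le1/2,\qquad \|D^2\Phi_q\|_{1,\mu_q}\le\eps_q\mu_q,\label{I2}\\
&\Phi_q^*g_q-u_q^*e=\eps_q^2(S_0+r_q),\qquad \|r_q\|_{2,\mu_q}\le c_0 .\label{I3}
\end{align}
For $q=0$ these hold when $\mu_0$ is large, by \eqref{gq} and the choice of $u_0$. Assume that they hold up to $q$, and abbreviate $\mu=\mu_q$, $\nu=\mu_{q+1}$, $\lambda=\lambda_q$ and $M=u_q^*e$.

We first record bounds on $u_q$. By \eqref{I1}, $\|Dw_i\|_{3,\lambda_i}\le C\eps_i$. Summing, and taking $\mu_0$ so large that $\|D^2u_0\|_{2,\mu_0}\le\kappa_0$, we get
\begin{equation}\label{ub}
\|Du_q-Du_0\|_{3,\lambda}\le C\eps,\qquad \|D^2u_q\|_{2,\lambda}\le C\kappa_q .
\end{equation}
Since $E_q^TDu_0=0$ and $\eps$ is small, it follows that
\begin{equation}\label{Mb}
\|E_q^TDu_q\|_{3,\lambda}\le C\eps,\qquad
\|M\|_{3,\lambda}+\|M^{-1}\|_{3,\lambda}\le C,\qquad
\|DM\|_{2,\lambda}\le C\kappa_q .
\end{equation}
The second derivatives of $u_q$ are much smaller in the block $E_q$, because that block has not been used for $J$ steps. Indeed, the term $\eps_iE_q^TE_iD^2W^{(i)}$ of $E_q^TD^2w_i$ vanishes unless $i\equiv q\pmod J$. The terms in which $E_i$ is differentiated, summed over $i$, contribute at most $B$, and so does $D^2u_0$. For large $\mu_0$ this gives
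\begin{equation}\label{fresh}
\|E_q^TD^2u_q\|_{2,\lambda}\le B+C\kappa_q\sum_{m\ge1}\Lambda^{-mJ(1-\alpha)}\le C\Lambda^{-4\beta}\kappa_q .
\end{equation}

\emph{The new maps.} Apply Lemma \ref{step} to $S=(1-\Lambda^{-2\alpha})S_0+r_q$. Its hypotheses hold by \eqref{I3}, since $\Lambda^{-2\alpha}\le1/4$. With the resulting $W$ and $\omega$, put
\[
w=w_q=\eps_qE_qW,\qquad Z=M^{-1}\big(Du_q^Tw+\eps_q^2\omega\big),\qquad \Psi=\id+Z,
\]
and let $u_{q+1}=u_q+w$ and $\Phi_{q+1}=\Phi_q\circ\Psi$. Then \eqref{I1} holds for $q+1$. By \eqref{Mb} and Lemma \ref{step}, $\|Z\|_{3,\lambda}\le CK\eps\eps_q/\lambda$. As $K\le\Lambda$ and $\eps\le\Lambda^{-5}$,
\begin{equation}\label{Zb}
\|Z\|_{3,\lambda}\le C\Lambda^{-4}\eps_q/\lambda,\qquad \|DZ\|_{2,\nu}\le C\Lambda^{-2}\eps_q .
\end{equation}
The chain rule, \eqref{I2} and \eqref{Zb} give
\begin{equation}\label{Phib}
\|\Phi_{q+1}-\Phi_q\|_\infty\le C\eps_q/\lambda,\qquad
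\|D\Phi_{q+1}-D\Phi_q\|_\infty\le C\eps_q,
\end{equation}
and $\|D^2\Phi_{q+1}\|_{1,\nu}\le C\eps_q\mu+C\Lambda^{-2}\eps_q\nu\le C\Lambda^{\alpha-1}\eps_{q+1}\nu$. So the second part of \eqref{I2} holds for $q+1$ if $\Lambda$ is large. The first part follows by summing \eqref{Phib} over all steps so far, if $\eps$ is small.

\emph{The new defect.} We compare $\Psi^*M$ with $u_{q+1}^*e$. We have
\[
M\circ\Psi-M=\int_0^1DM(x+sZ)\,Z\,ds,
\]
and $M\,DZ$ differs from $D(MZ)$ by a product of $DM$ and $Z$. By \eqref{Mb} and \eqref{Zb}, both of these errors and the quadratic term $DZ^TM\,DZ$ are at most $C\Lambda^{-4}\eps_q^2$ in the norm $\|\cdot\|_{2,\lambda}$. Hence
\begin{equation}\label{pull}
\big\|\Psi^*M-M-D(MZ)-D(MZ)^T\big\|_{2,\lambda}\le C\Lambda^{-4}\eps_q^2 .
\end{equation}
On the other hand, the product rule gives the identity
\begin{equation}\label{push}
u_{q+1}^*e=M+D(Du_q^Tw)+D(Du_q^Tw)^T-2\,w\cdot D^2u_q+w^*e .
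\end{equation}
By \eqref{fresh}, $\|w\cdot D^2u_q\|_{2,\lambda}\le C\Lambda^{-4\beta}\eps_q^2$. Since $E_q^TE_q=I$, we also have $\|w^*e-\eps_q^2W^*e\|_{2,\lambda}\le B\eps_q^2/\lambda$, which is at most $\Lambda^{-4}\eps_q^2$ for large $\mu_0$. Subtract \eqref{push} from the expansion \eqref{pull}. The terms $D(Du_q^Tw)$ cancel exactly, by the definition of $Z$. We obtain
\begin{equation}\label{R1}
\Psi^*M-u_{q+1}^*e=\eps_q^2\big(D\omega+D\omega^T-W^*e+R_1\big),\qquad
\|R_1\|_{2,\nu}\le CK^2\Lambda^{-4\beta}\le C\Lambda^{-2\beta}.
\end{equation}

Next let $T=S_0+r_q$. By \eqref{I3} and \eqref{Zb}, $T\circ\Psi-T$ is bounded by $C\mu\|Z\|_\infty\le C\Lambda^{-2}$, and its second derivatives are bounded by $C\mu^2=C\Lambda^{-2}\nu^2$. Using \eqref{Zb} again for the factors $D\Psi$,
\begin{equation}\label{R2}
\Psi^*T=T+R_2,\qquad \|R_2\|_{2,\nu}\le C\Lambda^{-2}.
\end{equation}
Finally, \eqref{gq} and \eqref{I2} for $q+1$ give
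\begin{equation}\label{R3}
\Phi_{q+1}^*(g_{q+1}-g_q)=\eps_q^2R_3,\qquad
\|R_3\|_{2,\nu}\le C\eps^{-2}\mu_0^{-2\alpha}\le\Lambda^{-2},
\end{equation}
again for large $\mu_0$. By \eqref{I3}, $\Phi_{q+1}^*g_q=\Psi^*(M+\eps_q^2T)$, and $T=\Lambda^{-2\alpha}S_0+S$. Adding \eqref{R1}, \eqref{R2} and \eqref{R3}, we find
\[
\Phi_{q+1}^*g_{q+1}-u_{q+1}^*e=\eps_q^2\Big(\Lambda^{-2\alpha}S_0+\big(S+D\omega+D\omega^T-W^*e\big)+R_1+R_2+R_3\Big).
\]
With Lemma \ref{step}, this is $\eps_{q+1}^2(S_0+r_{q+1})$ where $\|r_{q+1}\|_{2,\nu}\le C\Lambda^{2\alpha-2\beta}$. Since $\beta>\alpha$, the bound is at most $c_0$ for large $\Lambda$. This proves \eqref{I3} for $q+1$ and closes the induction.

\emph{The limit.} The increments $u_{q+1}-u_q$ and $\Phi_{q+1}-\Phi_q$ are bounded by $C\eps_q/\lambda_q$, their first derivatives by $C\eps_q$, and their second derivatives by $C\eps_q\lambda_q$. The sequence $\lambda_q$ is geometric and $\eps_q$ is a constant multiple of $\lambda_q^{-\alpha}$. Hence $\sum_q\eps_q\min(1,\lambda_qs)=O(s^\alpha)$, and the two sequences converge in $C^1$ to limits $u,\Phi\in C^{1,\alpha}$. By \eqref{I2}, $\Phi$ is a diffeomorphism, and by \eqref{I3}, $u^*e=\Phi^*g$. So $F=u\circ\Phi^{-1}$ is of class $C^{1,\alpha}$ and $F^*e=g$.

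As $\mu_0\to\infty$, we have $u\to u_0$ and $\Phi\to\id$ uniformly, so $F$ is as close to $u_0$ as we wish. By \eqref{ub}, $\|Du-Du_0\|_\infty\le C\eps$, which is less than half the smallest singular value of $Du_0$. So there is $\rho>0$, independent of $\mu_0$, such that $u$ separates distinct points at distance at most $\rho$. It separates the remaining pairs for large $\mu_0$, because $u_0$ is an embedding. Thus $F$ is an embedding.
\end{proof}

\section{Consequences}

In this section we return to online learning. From now on $\M\subset\R^p$ is a compact domain with smooth boundary, and $\cH$ is of class $C^2$.

\subsection{The dimension of a first-order implementation}

Let $U$ be an open subset of $\M$. A \emph{lift} of dimension $N$ consists of a smooth potential $G$ with positive definite Hessian on an open convex set $\Theta\subset\R^N$, together with $C^1$ maps $F:U\to\Theta$ and $\pi:\Theta\to\R^p$ such that $\pi\circ F=\id$. For $x\in U$ and a loss $f$, let $v=-\eta\,\cH(x)^{-1}\nabla f(x)$ be the natural gradient increment. Let $\theta^+$ be the result of the mirror step \eqref{md} for the loss $f\circ\pi$, started at $F(x)$. The lift has \emph{order $\alpha$} if
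\begin{equation}\label{order}
|\theta^+-F(x+v)|\le C|v|^{1+\alpha}
\end{equation}
for all losses and all small $v$, uniformly for $x$ in compact subsets of $U$. In these terms, the theorem of \cite{RM} gives a Hessian metric a lift of dimension $p$ with zero error.

\begin{theos}\label{lift}
(a) Let $0<\alpha<1$ and $N=(2J+1)p<8p/(1-\alpha)$. Every metric $\cH$ has a lift of order $\alpha$ and dimension $N$ on the interior of $\M$. The potential can be any $G(\theta)=\sum_i\varphi(\theta_i)$ with $\varphi$ smooth and $\varphi''>0$ on an interval, such as the squared norm or the negative entropy.

(b) For a residual set of smooth metrics $\cH$, every lift of order $1$ on every nonempty open set has dimension $N\ge p(p-1)/12$.
\end{theos}

Part (b) is the classical dimension count for the Gauss equation, adapted to mirror geometries. The order $p^2$ is attained by smooth embeddings \cite{Gunther}.

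\begin{proof}
(a) Applying a primitive of $\sqrt{\varphi''}$ to each co-ordinate identifies $(\Theta,\nabla^2G)$ isometrically with an open Euclidean box. Theorem \ref{main}, applied to a constant map, gives a $C^{1,\alpha}$ embedding $F:\M\to\Theta$ with $DF^T\nabla^2G(F)DF=\cH$. The matrix $P=\cH^{-1}DF^T\nabla^2G(F)$ is of class $C^\alpha$ and satisfies $P\,DF=I$. Therefore
\[
\big|x'-x-P(x)\big(F(x')-F(x)\big)\big|\le C|x'-x|^{1+\alpha}\le C|F(x')-F(x)|^{1+\alpha}.
\]
These are the hypotheses of Whitney's extension theorem in the class $C^{1,\alpha}$ \cite[Ch.~VI]{Stein}. It yields $\pi\in C^{1,\alpha}(\R^N;\R^p)$ with $\pi\circ F=\id$ and $D\pi\circ F=P$. Expanding \eqref{md},
\[
\theta^+=F(x)-\eta\,[\nabla^2G(F(x))]^{-1}P(x)^T\nabla f(x)+O(|v|^2)=F(x)+DF(x)v+O(|v|^2).
\]
Since $F\in C^{1,\alpha}$, this gives \eqref{order}.

(b) For any lift, \eqref{md} gives $\theta^+=F(x)+A(x)v+O(|v|^2)$ with $A=[\nabla^2G(F)]^{-1}D\pi(F)^T\cH$. As $f$ varies, $v$ takes all small values. So order $1$ means that $F(x+v)=F(x)+A(x)v+O(|v|^2)$ locally uniformly. Then $DF=A$ and $F$ is locally $C^{1,1}$. The map $\widetilde F=\nabla G\circ F$ is also locally $C^{1,1}$, and $DF^TD\widetilde F=DF^TD\pi(F)^T\cH=\cH$. Define
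\[
(\mathcal L\cH)_{ijkl}=\partial_l(\partial_j\cH_{ik}-\partial_i\cH_{jk})-\partial_k(\partial_j\cH_{il}-\partial_i\cH_{jl}).
\]
When we substitute $\cH_{ik}=\partial_iF\cdot\partial_k\widetilde F$, the third derivatives cancel. With subscripts denoting derivatives,
\[
(\mathcal L\cH)_{ijkl}=F_{il}\cdot\widetilde F_{jk}+F_{jk}\cdot\widetilde F_{il}-F_{jl}\cdot\widetilde F_{ik}-F_{ik}\cdot\widetilde F_{jl}.
\]
By mollification this identity holds almost everywhere for $C^{1,1}$ maps. Its right side is a polynomial in $Np(p+1)$ variables with values in the space of algebraic curvature tensors, which has dimension $p^2(p^2-1)/12$. Let $N$ be the largest integer below $p(p-1)/12$. Then the image lies in the zero set of a nonzero polynomial $Q$, and so do the images for smaller $N$. Hence a lift of order $1$ and dimension at most $N$ forces $Q(\mathcal L\cH)\equiv0$ on $U$.

At any point, $\mathcal L$ maps the second derivatives of $\cH$ onto the space of algebraic curvature tensors. So for each ball, the metrics for which $Q(\mathcal L\cH)$ does not vanish identically there form an open dense set. Intersecting over a countable base of balls completes the proof.
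\end{proof}

\subsection{Efficient parameter estimation beyond exponential families}

Let $\{p(y\mid x):x\in\M\}$ be a parametric family whose Fisher information $\cI$ is positive definite and of class $C^2$. Let $y_1,y_2,\dots$ be independent draws from $p(\cdot\mid x^*)$, with $x^*$ interior to $\M$. Write $s(x,y)=\cI(x)^{-1}\nabla_x\log p(y\mid x)$. We assume the usual regularity conditions in the following form, with expectations taken under $x^*$. The map $x\mapsto s(x,\cdot)$ is bounded in $L^2$ and is $L^2$-continuous at $x^*$, and
\[
\mathbb{E}\,s(x,y)=-(x-x^*)+O(|x-x^*|^2).
\]

Fix $\alpha\in(1/2,5/9)$, so that $J=5$. Let $F$ and $\pi$ be the lift of $\cH=\cI$ from Theorem \ref{lift}(a), with $G(\theta)=\frac12|\theta|^2$ and $N=11p$. For the log loss $f_t(x)=-\log p(y_t\mid x)$ and $\theta_1\in F(\M)$, projected gradient descent is
\begin{equation}\label{pgd}
\theta_{t+1}\in\arg\min_{\theta\in F(\M)}\Big\{\langle\theta,\nabla(f_t\circ\pi)(\theta_t)\rangle+\frac t2\,|\theta-\theta_t|^2\Big\},\qquad x_t=\pi(\theta_t),
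\end{equation}
with any measurable choice of minimiser. As in Amari's efficiency theorem \cite{Amari}, we assume consistency.

\begin{cors}\label{eff}
If the iterates \eqref{pgd} satisfy $x_t\to x^*$ almost surely, then $\sqrt t\,(x_t-x^*)$ converges in distribution to $\mathcal N(0,\cI(x^*)^{-1})$.
\end{cors}

\begin{proof}
Put $v_t=s(x_t,y_t)/t$ and $\rho_t=x_{t+1}-x_t-v_t$. We claim that $|\rho_t|\le C|v_t|^{1+\alpha}$ whenever $x_t$ is in a fixed small neighbourhood of $x^*$. For small $v_t$, \eqref{order} puts the unprojected step within $C|v_t|^{1+\alpha}$ of the point $F(x_t+v_t)\in F(\M)$. Projection at most doubles this distance, and $\pi$ is Lipschitz on $F(\M)$. For larger $v_t$ the claim holds because $\M$ is bounded.

Since $\alpha>1/2$, we have $\mathbb{E}\sum_t\sqrt t\,|v_t|^{1+\alpha}\le C\sum_tt^{-1/2-\alpha}<\infty$. By Kronecker's lemma, $\sum_{j\le t}j|\rho_j|=o(\sqrt t)$ almost surely.

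Let $\Delta_t=x_t-x^*$, and let $Y_t$ be the martingale obtained by summing $s(x_j,y_j)$ over $j\le t$ and subtracting the conditional means. Multiplying the recursion by $t$ and summing,
\begin{equation}\label{sum}
t\,\Delta_{t+1}=Y_t+\sum_{j\le t}O(|\Delta_j|^2)+o(\sqrt t)\quad\text{almost surely.}
\end{equation}
The increments of $Y_t$ have bounded variance, so $Y_t=o(t^{0.6})$ almost surely. As $\Delta_t\to0$, \eqref{sum} gives $t|\Delta_{t+1}|\le C't^{0.6}+\frac14\sum_{j\le t}|\Delta_j|$ for a finite random $C'$. By induction, $|\Delta_t|=O(t^{-0.4})$. The sum in \eqref{sum} is then $O(t^{0.2})$, so $\sqrt t\,\Delta_{t+1}=Y_t/\sqrt t+o(1)$. By $L^2$-continuity and bounded convergence, $Y_t-\sum_{j\le t}s(x^*,y_j)$ has second moment $o(t)$. The result now follows from the central limit theorem, since $s(x^*,y)$ has covariance $\cI(x^*)^{-1}$.
\end{proof}

The argument needs $\alpha>1/2$. With earlier embedding theorems it would therefore require order $p^2$ variables.

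\section{Discussion}

We have shown that isometric embeddings of class $C^{1,\alpha}$ exist in dimension linear in $p$ for every $\alpha<1$, while order $p^2$ is necessary at $\alpha=1$. The equivalence between natural gradient descent and mirror descent thus extends from Hessian metrics to all metrics, at the cost of a constant factor in the number of variables and an error small enough to preserve Fisher efficiency.

Two questions remain open. First, for fixed $\alpha$ the linear dependence on $p$ is optimal, but we do not know whether the factor $1/(1-\alpha)$ is needed. It enters only through \eqref{fresh}, as the time a block of normal directions must rest before it is reused. Second, our results count variables and not operations. The geometry is stored in the maps $F$ and $\pi$, much as it is stored in the potential in ordinary mirror descent. We make no claim that these maps, or the projection in \eqref{pgd}, are cheap to evaluate, and our constants depend on $p$ and on the metric. It would be useful to identify statistical models for which a lift of linear dimension can also be computed quickly.

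\end{document}
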